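\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Satisfiability thresholds for $k$-CNF formulas,\\ uniformly in the size of the variable intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-CNF formula is $\alpha$-intersecting if any two clauses have at most $\alpha$ variables in common. Chandrasekaran, Goyal and Haeupler estimated the least number of clauses $\mu_m$, of variables $\mu_n$ and of intersecting clause pairs $\mu_i$ in an unsatisfiable formula of this kind. The known bounds on $\mu_m$ and $\mu_i$ leave gaps that are exponential in $\alpha$. We determine these thresholds up to a fixed polynomial in $k$ for all $1\le\alpha<k$. In particular we find $\mu_m$ within a factor $O(k^2)$, which answers the Boolean case of a question of Scheder. For $\alpha\le\sqrt k/3$ we also improve the polynomial factors in the lower bounds, and obtain $\mu_m=\Omega(2^{k(1+1/\alpha)})$ and $\mu_i=\Omega(\frac k\alpha 2^{k(2+1/\alpha)})$ with absolute constants. For the number of variables we show that $\mu_n=\Theta(k2^{k/\alpha})$ when $\alpha\ge\log_2k$, and that $\mu_n=(1+o(1))k2^{k/\alpha}$ when $\alpha/\log k\to\infty$ and $\alpha/k\to0$. The lower bounds come with efficient randomized algorithms.
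\end{abstract}

\section{Introduction}

A $k$-CNF formula that is small or sparse enough must be satisfiable. The \emph{satisfiability threshold} of a parameter is the least value that it takes on an unsatisfiable formula. For unrestricted $k$-CNF formulas the threshold for the number of clauses is $2^k$, and by the Lov\'asz Local Lemma \cite{EL} the threshold for the maximum clause degree is $\Theta(2^k)$.

Much more is needed if the formula is \emph{$\alpha$-intersecting}, that is, if no two clauses share more than $\alpha$ variables. Chandrasekaran, Goyal and Haeupler \cite{CGH} studied four thresholds for this class: $\mu_i$ for the number of intersecting pairs of clauses, $\mu_n$ for the number of variables, $\mu_m$ for the number of clauses and $\mu_\Delta$ for the maximum clause degree. For fixed $\alpha$ they showed that these equal
\[
2^{k(2+1/\alpha)},\qquad 2^{k/\alpha},\qquad 2^{k(1+1/\alpha)},\qquad 2^k
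\]
up to factors polynomial in $k$.

Their lower bounds, like those of Scheder \cite{S08,S10}, begin by deleting $\alpha$ variables from each clause. This makes a clause $2^\alpha$ times more likely to be violated, and the loss dominates once $\alpha$ grows. For $\alpha\ge\sqrt k$ the resulting bounds on $\mu_m$ are weaker than the trivial bound $2^k$. Scheder \cite[Section 4]{S08} asked whether the exponential loss can be eliminated.

We show that it can. The four expressions above are correct up to a fixed polynomial in $k$ throughout the range $1\le\alpha<k$. For example, at $\alpha=\lceil\sqrt k\,\rceil$ we get $\mu_m=2^{k+\sqrt k+O(\log k)}$. For every fixed $\alpha$ we also raise all four lower bounds by powers of $k$. For linear formulas ($\alpha=1$) the bound on the number of clauses goes from $\Omega(4^k/k^2)$ to $\Omega(4^k)$. Finally, we determine $\mu_n$ asymptotically when $\alpha$ grows faster than $\log k$ and slower than $k$. For the other three thresholds a polynomial gap remains.

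\section{Related work}

Deleting vertices of high degree and then applying the Local Lemma is a method of Erd\H{o}s and Lov\'asz \cite{EL}. It was carried over to formulas in \cite{S08,CGH}. The best previous bounds on the number of clauses that we know of are Scheder's \cite{S10}. They are $4^k/(8e^2k^2)\le\mu_m\le4k^24^k$ for $\alpha=1$, and
\[
\frac{2^{k(1+1/\alpha)}}{2^{\alpha+2}e^2k^{2+1/\alpha}}\le\mu_m\le2^{\alpha+1}(k2^k)^{1+1/\alpha}\qquad\text{for }\alpha\ge2.
\]
His lower bounds only require that clauses share few literals. His construction follows Kuzjurin \cite{Kuz} and Kostochka and R\"odl \cite{KR}, and amounts to putting random signs on a Reed--Solomon code. For fixed $\alpha$ it already gives upper bounds of the same order as ours. It needs a field with about $k$ elements or more, which is wasteful for large $\alpha$. There we use the codes from modular curves of Tsfasman, Vl\u{a}du\c{t} and Zink \cite{TVZ}.

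For the related problem of coloring hypergraphs with small intersections, recoloring is known to beat the Local Lemma; see Szab\'o \cite{Sz}, Kostochka and Kumbhat \cite{KK} and Kozik \cite{Koz}. Kozik and Shabanov \cite{KS} proved that linear $k$-uniform hypergraphs of edge degree at most $ck2^k$ are 2-colorable. Akhmejanova and Shabanov \cite{AS} obtained $ck2^{k-\alpha}$ in the $\alpha$-intersecting case, for $k$ large in terms of $\alpha$. Our bound on $\mu_\Delta$ is a counterpart of these theorems for formulas. Our algorithm for small $\alpha$ adapts that of \cite{KS}: the random set of free variables, the rule that a variable changes at most once, and the trees that explain a failure all come from there. What we add is a count of these trees that allows overlapping clauses and variables of very high degree without losing $2^\alpha$ per clause.

For large $\alpha$ we use a different argument, which assigns heavily used variables one at a time. One of its two estimates extends a weight calculation that Scheder \cite[Section 3]{S10} used to bound resolution trees of linear formulas.

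\section{Preliminaries}

Throughout, $1\le\alpha<k$ are integers and
\[
Q=2^{k/\alpha}.
\]
A clause $C$ of a $k$-CNF has literals on exactly $k$ distinct variables, which form the set $V(C)$. A hypergraph is {\bfseries $\alpha$-intersecting} if distinct edges share at most $\alpha$ vertices, and a formula is $\alpha$-intersecting if $|V(C)\cap V(C')|\le\alpha$ for distinct clauses $C,C'$. Two clauses {\bfseries intersect} if they share a variable. The {\bfseries degree of a variable} is the number of clauses that contain it, and the {\bfseries degree of a clause} is the number of other clauses that it intersects.

We write $n$, $m$, $i$ and $\Delta$ for the number of variables, the number of clauses, the number of intersecting pairs of clauses and the maximum clause degree. The {\bfseries thresholds} $\mu_n,\mu_m,\mu_i,\mu_\Delta$ are the minima of these quantities over all unsatisfiable $\alpha$-intersecting $k$-CNF formulas. An algorithm is {\bfseries efficient} if its expected running time is bounded by a fixed polynomial in the length of the formula.

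We use the Local Lemma in the following setting. There are finitely many independent random choices and finitely many bad events. Each event is determined by a specified nonempty set of the choices. For an event $E$, let $\sigma(E)$ be the sum of the probabilities of the bad events that share a choice with $E$. The resampling algorithm starts from a random outcome. While some bad event holds, it picks one such event, by any rule, and redraws its choices.

\begin{theorem}[Moser and Tardos \cite{MT}; Haeupler, Saha and Srinivasan {\cite[Theorem 2.2]{HSS}}]\label{thm:lll}
Suppose that $\sigma(A)\le1/4$ for every bad event $A$. Then the resampling algorithm avoids all bad events after at most $4\sum_A\Pr[A]$ resamplings in expectation. Any event $E$ with $\sigma(E)\le1/4$ holds for its output with probability at most $2\Pr[E]$.
\end{theorem}

This is the case $x(A)=2\Pr[A]$ of the cited theorems, since $\prod(1-x(A))\ge1-\sum x(A)$.

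\section{Results}

Theorem \ref{thm:lower} gives the lower bounds, Theorem \ref{thm:upper} gives the upper bounds, and Corollary \ref{cor} compares them. None of the constants depends on $k$ or $\alpha$. We make no attempt to optimize them, and our $c$ is very small.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $1\le\alpha<k$. Let $\gamma=1$ if $\alpha\le\sqrt k/3$ and $\gamma=k$ otherwise. Suppose that an $\alpha$-intersecting $k$-CNF meets at least one of the conditions
\begin{align*}
i&<L_i=\frac{ck}{\alpha\gamma^3}\,2^{k(2+1/\alpha)},&
n&<L_n=ck\,2^{k/\alpha},\\
m&<L_m=\frac c\gamma\,2^{k(1+1/\alpha)},&
\Delta&<L_\Delta=c\max\Big\{1,\frac{k}{\alpha2^\alpha}\Big\}2^k .
\end{align*}
Then it is satisfiable, and an efficient algorithm finds a satisfying assignment.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ such that for all $1\le\alpha<k$ some unsatisfiable $\alpha$-intersecting $k$-CNF meets all of the conditions
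\begin{align*}
i&\le U_i=Kk^{3+1/\alpha}\,2^{k(2+1/\alpha)},&
n&\le U_n=Kk^{1+1/\alpha}\,2^{k/\alpha},\\
m&\le U_m=Kk^{1+1/\alpha}\,2^{k(1+1/\alpha)},&
\Delta&\le U_\Delta=k^22^k .
\end{align*}
\end{theorem}

\begin{corollary}\label{cor}
Uniformly for $1\le\alpha<k$, these bounds determine $\mu_m$ and $\mu_\Delta$ within a factor $O(k^2)$, $\mu_i$ within a factor $O(k^6)$, and $\mu_n$ within a factor $O(k^{1/\alpha})$. Moreover,
\begin{itemize}
\item $\mu_n=\Theta(k2^{k/\alpha})$ for $\log_2k\le\alpha<k$;
\item $\mu_n=(1+o(1))\,k2^{k/\alpha}$ if $\alpha/\log k\to\infty$ and $\alpha/k\to0$.
\end{itemize}
\end{corollary}

For fixed $\alpha$ the polynomial factors compare with those stated in \cite{CGH} as follows. The table omits constants that depend on $\alpha$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{bounds of \cite{CGH}}&\multicolumn{2}{c}{this paper}\\
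&lower&upper&lower&upper\\\hline
$\mu_i/2^{k(2+1/\alpha)}$&$k^{-2-1/\alpha}$&$k^{5+2/\alpha}$&$k$&$k^{3+1/\alpha}$\\
$\mu_n/2^{k/\alpha}$&$k^{-1/\alpha}$&$k^{2+2/\alpha}$&$k$&$k^{1+1/\alpha}$\\
$\mu_m/2^{k(1+1/\alpha)}$&$k^{-2-1/\alpha}$&$k^{2+2/\alpha}$&$1$&$k^{1+1/\alpha}$\\
$\mu_\Delta/2^k$&$1$&$k^2$&$k$&$k^2$
\end{tabular}
\end{center}

The bound $L_\Delta$ implies that an unsatisfiable linear $k$-CNF has a variable of degree $\Omega(2^k)$. For general formulas the corresponding threshold is $\Theta(2^k/k)$ \cite{GST}. So the two differ by a factor $\Omega(k)$, which answers another question of Scheder \cite[Section 5]{S10}.

\section{Shrinking and Dense $\alpha$-intersecting Hypergraphs}

This section has two lemmas on hypergraphs, one for each theorem.

Order the vertices of a $k$-uniform hypergraph so that their degrees satisfy $d_1\ge d_2\ge\cdots$. The {\bfseries light half} $B(e)$ of an edge $e$ consists of its last $\lceil k/2\rceil$ vertices. In the language of \cite{CGH}, it is what remains after $\lfloor k/2\rfloor$-shrinking. We will not delete the other half. It can still satisfy a clause, but only the light half is used to repair one.

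The price is that we must control overlaps: knowing the values on a set $U$ can make a clause $e$ up to $2^{|e\cap U|}$ times more likely to be violated. The next lemma bounds the sum of these factors. Near the start of the order, the intersection condition makes overlaps rare. Further on, the degrees are small enough to pay for them.

\begin{lemma}\label{lem:overlap}
Fix $0<\eps\le1$, let $k$ be large in terms of $\eps$, and let $\alpha\le\sqrt k/3$. Put $d=\eps2^k$ and $r_0=kd^{1/\alpha}/4$. Suppose that a $k$-uniform $\alpha$-intersecting hypergraph satisfies
\begin{equation}\label{eq:decay}
d_r\le d\sqrt{r_0/r}\qquad\text{for all }r\ge r_0.
\end{equation}
Then for every set $U$ of at most $k^2$ vertices and every $v\in U$,
\[
\sum_{e:\ v\in B(e),\ |e\cap U|\le k/8}2^{|e\cap U|}\le5d .
\]
\end{lemma}

\begin{proof}
An edge is determined by any $\alpha+1$ of its vertices. So at most $k^{2\alpha}$ edges through $v$ have $|e\cap U|\ge\alpha+1$. They contribute at most $k^{2\alpha}2^{k/8}\le d$.

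For $0\le j<\alpha$ let $N_j$ count the edges with $v\in B(e)$ and $|e\cap U|=j+1$. It suffices to show $N_j\le4^{-j}d$, because $\sum_j2^{j+1}4^{-j}d\le4d$.

Let $r$ be the position of $v$ in the order. An edge $e$ counted by $N_j$ has at least $\lfloor k/2\rfloor-j$ vertices that precede $v$ and lie outside $U$. Describe $e$ by the $j$-set $(e\cap U)\setminus\{v\}$ and a sequence of $\alpha-j$ distinct such vertices. Since $\lfloor k/2\rfloor-\alpha\ge k/4$, the edge has at least $(k/4)^{\alpha-j}$ descriptions. Together with $v$, a description names $\alpha+1$ vertices, so it belongs to only one edge. With $z=r/r_0$ we get
\[
N_j\le k^{2j}\Big(\frac{4r}k\Big)^{\alpha-j}
= d\,z^{\alpha-j}\Big(\frac{k^2}{d^{1/\alpha}}\Big)^j
\le d\,z^{\alpha-j}\,4^{-(2\alpha+1)j}.
\]
The last step uses $d^{1/\alpha}\ge\eps2^{3\sqrt k}\ge k^24^{2\alpha+1}$, which holds for large $k$. If $z\le16^j$, then $z^{\alpha-j}\le4^{2\alpha j}$ and so $N_j\le4^{-j}d$. If $z>16^j$, then \eqref{eq:decay} gives $N_j\le d_r\le d/\sqrt z\le4^{-j}d$.
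\end{proof}

The second lemma uses the following fact \cite{Iha,TVZ}; see \cite{Cou} for an exposition. For distinct primes $\ell,\nu\ge5$, the modular curve $X_0(\nu)$ is a smooth, projective, geometrically irreducible curve over $\mathbb F_{\ell^2}$. It has genus at most $(\nu+1)/12$ and at least $(\ell-1)(\nu+1)/12$ rational points.

\begin{lemma}\label{lem:dense}
There is an absolute constant $K$ with the following property. For $1\le\alpha<k$ and $X=(k2^k)^{1/\alpha}$, there are a positive integer $q\le KX$ and a $k$-uniform $\alpha$-intersecting hypergraph on $kq$ vertices in which every vertex has degree $k2^k$. As $k/\alpha\to\infty$ one can take $q=(1+o(1))X$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Choose $\ell_0\ge5$ such that $q^{4\log_2q/\sqrt q}\le1+\eta$ for all $q\ge\ell_0^2$. Let $\ell$ be the least prime with $\ell\ge\ell_0$ and $\ell^2\ge(1+\eta)X$, and put $q=\ell^2$. For $\eta=1$, Bertrand's postulate gives $q=O(X)$. If $k/\alpha\to\infty$, then $X\to\infty$, and the prime number theorem gives $q=(1+\eta+o(1))X$ for every fixed $\eta$. It remains to build the hypergraph.

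We first find a curve over $\mathbb F_q$ that has distinct rational points $P_0,\dots,P_k$ and genus $g\le4k/\ell$. If $q\ge k$, take the projective line. Otherwise put $x=12(k+1)/(\ell-1)$, so that $x>\ell$, and take $X_0(\nu)$ for a prime $x<\nu\le2x$. This curve has at least $k+1$ rational points, and its genus is at most $2(k+1)/(\ell-1)+1/12\le4k/\ell$.

Since $k/\alpha\le\log_2X\le\log_2q$, we have $g/\alpha\le4\log_2q/\sqrt q$. Hence
\[
q^{\alpha-g}\ge\Big(\frac q{1+\eta}\Big)^\alpha\ge k2^k .
\]
Let $\mathcal L$ be the space of rational functions with a pole of order at most $\alpha$ at $P_0$ and no other pole. It contains the constants, and it has dimension at least $\alpha+1-g$ by the Riemann--Roch theorem. So we can select $k2^k$ cosets of the constants in $\mathcal L$. For each $f$ in these cosets, take the edge $\{(j,f(P_j)):1\le j\le k\}$ on the vertex set $\{1,\dots,k\}\times\mathbb F_q$. A nonzero element of $\mathcal L$ has at most $\alpha$ zeros, so the edges of two different functions share at most $\alpha$ vertices. Each coset covers each vertex exactly once.
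\end{proof}

\section{Constructive Lower Bounds}

We treat small and large $\alpha$ separately and then deduce Theorem \ref{thm:lower}. In the first two subsections $F$ is an $\alpha$-intersecting $k$-CNF and $k\ge k_0$, where $k_0$ is a sufficiently large absolute constant.

\subsection{Small intersections}

Assume $\alpha\le\sqrt k/3$. Then $Q\ge2^{3\sqrt k}$, so $Q$ exceeds both $2^\alpha$ and $k^3$. Put
\[
t=\Big\lfloor\frac k{16\alpha}\Big\rfloor,\qquad p=\min\Big\{1,\frac{200}\alpha\Big\},\qquad \eps=\frac{e^{-7000}}{160}.
\]
Since $16t\le k/\alpha\le17t$, we have $16t\le pk\le3400t$ and $Q\le e^{12t}$. Using $t-1\ge t/2$ we get
\begin{equation}\label{eq:eps}
e^{pk}\sum_{s\ge t}(160\eps)^{s-1}\le2e^{3400t-3500t}\le Q^{-5}.
\end{equation}

Write $B(C)$ for the light half of $V(C)$. The algorithm uses these independent random choices:
\begin{itemize}
\item a uniform initial value $y(v)$ for each variable $v$;
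\item a set $R$ that contains each variable independently with probability $p$;
\item a uniform order $\pi_C$ of $B(C)$ for each clause $C$.
\end{itemize}
Call $C$ \emph{poor} if $|B(C)\cap R|<pk/4$. Each flipped variable $v$ will receive a clause $C_v$ and a set of variables $H(v)$, its \emph{history}.

\medskip\noindent\textbf{Flipping algorithm.} Start from $y$. While the current assignment violates some clause $C$:
\begin{enumerate}
\item Let $H$ be the union of $H(u)$ over the variables $u\in V(C)$ flipped so far.
\item If $|H|\ge t$ or $C$ is poor, stop and report failure.
\item Otherwise let $v$ be the first unflipped variable of $B(C)\cap R$ in the order $\pi_C$. Flip $v$, and put $C_v=C$ and $H(v)=H\cup\{v\}$.
\end{enumerate}

In step 3 fewer than $t\le pk/4$ variables of $C$ have been flipped, so $v$ exists. No variable is flipped twice, so $C_v$ stays satisfied and the algorithm ends after at most $n$ flips.

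Failures are explained by two kinds of events. For a clause $C$, let $S_C$ be the event that $C$ is poor and that $y$ satisfies fewer than $t$ of its literals, all of them on variables in $R$.

A \emph{witness} $W$ is an ordered rooted tree with $s$ edges, where $t\le s<2t$. Its nodes carry distinct clauses and its edges carry distinct variables. The variable on the edge from a parent $C$ to a child $C'$ must lie in $V(C)\cap B(C')$. List the clauses in preorder as $C_0,\dots,C_s$, and let $v_j$ be the variable on the edge above $C_j$. Put $Z=\{v_1,\dots,v_s\}$ and $V(W)=\bigcup_{j=0}^sV(C_j)$. Let $E_W$ be the event that all of the following hold:
\begin{enumerate}
\item[(a)] $y$ falsifies every literal of $C_0$ on a variable outside $R$;
\item[(b)] for $j\ge1$, $y$ falsifies the literals of $C_j$ on $v_j$ and on all variables outside $Z$;
\item[(c)] $Z\subseteq R$;
\item[(d)] for $j\ge1$, $C_j$ is not poor, and $v_j$ precedes all of $(B(C_j)\cap R)\setminus Z$ in $\pi_{C_j}$.
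\end{enumerate}
Witnesses are small enough that no clause can be mostly covered by the others. Indeed, $s\alpha\le k/8$ gives
\begin{equation}\label{eq:small}
|V(W)|\le k^2,\qquad\Big|V(C_j)\cap\bigcup_{h\ne j}V(C_h)\Big|\le k/8\quad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:fail}
If the flipping algorithm fails, then some event $S_C$ or $E_W$ holds, and one such event can be found in polynomial time.
\end{lemma}

\begin{proof}
Let the algorithm stop at $C$. As $C$ is violated, the variables on which $y$ satisfies $C$ are exactly its flipped variables, and these lie in $R\cap H$. So if $|H|<t$, then $C$ is poor and $S_C$ holds.

Suppose that $|H|\ge t$. Every history has at most $t$ elements. Adding histories one at a time, we find a set $I$ of flipped variables of $C$ such that $Z=\bigcup_{u\in I}H(u)$ has $t\le|Z|<2t$. By induction on the time of flipping, the definition of histories gives two properties.
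\begin{enumerate}
\item[(i)] If $v\in Z$, then every variable of $C_v$ flipped before $v$ is in $Z$.
\item[(ii)] If $v\in Z\setminus I$, then $v\in V(C_w)$ for some $w\in Z$ flipped after $v$.
\end{enumerate}
Take $C$ as the root. For $v\in Z$, attach $C_v$ by an edge labeled $v$ to the root if $v\in I$, and to a clause $C_w$ as in (ii) otherwise. Times increase towards the root, so this is a tree. Its clauses are distinct because repaired clauses stay satisfied. With any order on siblings it is a witness.

Conditions (a) and (c) hold because only variables of $R$ are flipped. Just before $v\in Z$ was flipped, $C_v$ was violated and $v$ had its initial value. By (i), the variables of $C_v$ outside $Z$ were also unflipped at that time. This gives (b), and the rule in step 3 gives (d).
\end{proof}

\begin{lemma}\label{lem:prob}
For every clause $C$ and every witness $W$ with $s$ edges,
\[
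\Pr[S_C]\le2^{-k}Q^{-4}\qquad\text{and}\qquad\Pr[E_W]\le e^{pk}\,(8/k)^s\,2^{-|V(W)|}.
\]
\end{lemma}

\begin{proof}
If $p=1$ no clause is poor. Otherwise $pk\ge3200t$. Fix $T\subseteq V(C)$ with $|T|<t$. The probability that $y$ satisfies $C$ exactly on $T$ and that $T\subseteq R$ is $2^{-k}p^{|T|}$. Independently, $|(B(C)\setminus T)\cap R|$ is binomial with mean at least $3pk/8$. By Chernoff's bound it is below $pk/4$ with probability at most $e^{-pk/48}\le e^{-66t}$. Also
\[
\sum_{j<t}\binom kjp^j\le\sum_{j\le t}\frac{(pk)^j}{j!}\le\Big(\frac{epk}t\Big)^t\le e^{10t}.
\]
Therefore $\Pr[S_C]\le2^{-k}e^{-56t}\le2^{-k}Q^{-4}$.

For $E_W$ put $Y=\bigcup_{j\ge1}V(C_j)$. Condition (b) prescribes $y$ on all of $Y$, so its probability is at most $2^{-|Y|}$. Condition (c) has probability $p^s$. By (a), each variable of $V(C_0)\setminus Y$ lies in $R$ or has a prescribed value, which has probability $(1+p)/2$. These requirements are independent because $Z\subseteq Y$. Together they have probability at most $e^{pk}p^s2^{-|V(W)|}$.

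Now fix $y$ and $R$. If $C_j$ is not poor, then $|(B(C_j)\cap R)\setminus Z|\ge pk/4-2t\ge pk/8$. The orders $\pi_{C_j}$ are independent, so (d) has conditional probability at most $(8/(pk))^s$.
\end{proof}

We now sum these probabilities in two ways. The first is global and leads to $L_m$ and $L_i$.

\begin{lemma}\label{lem:global}
Suppose that the variable degrees of $F$ satisfy \eqref{eq:decay}, with the above $\eps$, and that $\sum_rd_r^2\le4^kQ^3$. Then a satisfying assignment can be found efficiently.
\end{lemma}

\begin{proof}
There are at most $4^s$ ordered rooted trees with $s$ edges. Fix one and label it in preorder. With $U_j=\bigcup_{h<j}V(C_h)$ we have
\[
2^{-|V(W)|}=\prod_{j=0}^s2^{|V(C_j)\cap U_j|-k}.
\]
There are at most $\sum_rd_r^2$ choices for $(C_0,v_1,C_1)$. Summed over these, the product of the first two factors is at most $4^kQ^32^{\alpha-2k}\le Q^4$. For $j\ge2$, given the earlier labels, there are at most $k$ choices for $v_j$, all in $U_j$. By \eqref{eq:small} and Lemma \ref{lem:overlap}, the sum of the $j$th factor over $(v_j,C_j)$ is at most $5\eps k$. Lemma \ref{lem:prob} and \eqref{eq:eps} now give
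\[
\sum_W\Pr[E_W]\le\sum_{s\ge t}4^se^{pk}\Big(\frac8k\Big)^sQ^4(5\eps k)^{s-1}
=\frac{32}kQ^4e^{pk}\sum_{s\ge t}(160\eps)^{s-1}\le\frac1Q .
\]

Apply Theorem \ref{thm:lll} with only the events $S_C$ as bad events. All variable degrees are at most $2^kQ^{3/2}$. Each event $S_C$ or $E_W$ involves at most $k^2$ variables, so its value of $\sigma$ is at most $k^2\cdot2^kQ^{3/2}\cdot2^{-k}Q^{-4}\le1/4$. The output of the resampling algorithm therefore avoids every $S_C$. With probability at least $1-2/Q\ge1/2$ it also avoids every $E_W$, and then the flipping algorithm succeeds by Lemma \ref{lem:fail}. We repeat until it does.
\end{proof}

The second way is local and leads to $L_\Delta$.

\begin{lemma}\label{lem:local}
If $\Delta\le\eps k2^{k-\alpha}/\alpha$, then a satisfying assignment of $F$ can be found efficiently.
\end{lemma}

\begin{proof}
We sum $\Pr[E_W]$ over the witnesses that contain a given clause. There are at most $4^s(s+1)\le8^s$ ways to choose the tree and the node of that clause. Label the remaining nodes so that each is adjacent to one labeled earlier. Let $U$ be the set of variables in the clauses already placed, so that $|U|\le k^2$.

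The next clause $C$ contributes a factor $2^{|V(C)\cap U|-k}$ to $2^{-|V(W)|}$. It must intersect its labeled neighbor, which leaves at most $\Delta$ candidates. At most $k^{2\alpha+2}$ of them meet $U$ in more than $\alpha$ variables. For each candidate the new edge has at most $\alpha$ possible labels. By \eqref{eq:small}, the sum of the factor over all these choices is at most
\[
\alpha\big(\Delta2^{\alpha-k}+k^{2\alpha+2}2^{-7k/8}\big)\le2\eps k .
\]
By Lemma \ref{lem:prob} and \eqref{eq:eps}, the witnesses that contain the given clause have total probability at most $2^{-k}e^{pk}\sum_{s\ge t}(128\eps)^s\le2^{-k}Q^{-5}$.

Declare all events $S_C$ and $E_W$ bad. Each involves at most $k$ clauses. Two of them share a random choice only if they involve equal or intersecting clauses. So every bad event has $\sigma\le k(\Delta+1)\cdot2\cdot2^{-k}Q^{-4}\le1/4$, and Theorem \ref{thm:lll} gives $O(m)$ expected resamplings. We need not list the bad events: by Lemma \ref{lem:fail}, each run of the flipping algorithm either satisfies $F$ or supplies an event to resample.
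\end{proof}

\subsection{Large intersections}

Assume $\alpha>\sqrt k/3$. Now Lemma \ref{lem:overlap} does not apply. On the other hand $k/\alpha-k/(\alpha+1)\le9$, so we can afford to replace $Q$ by $2^{k/(\alpha+1)}$. Put
\begin{equation}\label{eq:NM}
N=\Big\lfloor\frac{\alpha+1}{24}\,2^{k/(\alpha+1)}\Big\rfloor\ge\frac{(\alpha+1)Q}{2^{15}},
\qquad M=\frac{N2^k}{32k(\alpha+1)}\ge\frac{2^kQ}{2^{20}k}.
\end{equation}

\begin{lemma}\label{lem:large}
If every set of at most $N$ variables meets at most $M$ clauses of $F$, then a satisfying assignment can be found efficiently.
\end{lemma}

\begin{proof}
Given a partial assignment, the \emph{weight} of a clause is the probability that a uniform completion violates it. Call a clause \emph{deep} if at least $\alpha+1$ of its variables are assigned. The \emph{load} of an unassigned variable is the total weight of the clauses that contain it and are not deep.

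Start with the empty assignment. While fewer than $N$ variables are assigned and some load exceeds $1/(8k)$, give the first variable with such a load a uniformly random value. Let $\tau\le N$ be the number of steps.

Let $w(C)$ be the final weight of $C$. Let $w_j(C)$ be its weight just before one of its variables is assigned for the $j$th time, or $0$ if this never happens. The weight of $C$ is a martingale, and each variable is selected before its value is drawn. Optional stopping gives
\begin{equation}\label{eq:stop}
\E\,w_j(C)=\E\big[w(C)\,\mathbf 1\{\text{at least $j$ variables of $C$ get assigned}\}\big].
\end{equation}

We first show that the process usually stops early. By \eqref{eq:stop}, $\E\,w_j(C)\le\E\,w_1(C)$. The hypothesis gives $\sum_Cw_1(C)\le M2^{-k}$ in every run. The loads of the selected variables, each taken at the time of selection, add up to $\sum_C\sum_{j\le\alpha+1}w_j(C)$. Hence
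\[
\frac{\E\,\tau}{8k}\le(\alpha+1)M2^{-k}=\frac N{32k},
\]
and so $\Pr[\tau=N]\le1/4$.

Next we bound the weight of the deep clauses. Each is determined by $\alpha+1$ assigned variables, so every run has at most $\binom N{\alpha+1}\le(e/24)^{\alpha+1}2^k$ of them. Also $w_{\alpha+1}(C)\le2^{\alpha-k}$. By \eqref{eq:stop},
\[
\E\sum_{C\text{ deep}}w(C)=\E\sum_Cw_{\alpha+1}(C)\le\frac12\Big(\frac e{12}\Big)^{\alpha+1}\le\frac1{32}.
\]
So their final total weight exceeds $1/8$ with probability at most $1/4$.

With probability at least $1/2$, then, all final loads are at most $1/(8k)$ and the deep clauses have total weight at most $1/8$. Repeat the process until this happens. No clause is then falsified, since it would be deep and have weight $1$. For each clause not yet satisfied, take as a bad event its violation by a uniform completion. Every bad event has $\sigma\le k/(8k)+1/8=1/4$, and Theorem \ref{thm:lll} completes the assignment.
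\end{proof}

\subsection{The four lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $c\le\eps^3/16$ so small that $L_i,L_n,L_m,L_\Delta<1$ for the finitely many pairs $(k,\alpha)$ with $k<k_0$. For these pairs each hypothesis forces the clauses to be disjoint, and the claim is trivial. Let $k\ge k_0$. For $\alpha\le\sqrt k/3$ we use $d$ and $r_0$ from Lemma \ref{lem:overlap}, and note that $\eps kQ/4\le r_0\le kQ/4$.

\emph{Clauses.} Let $m<L_m$. If $\alpha\le\sqrt k/3$, then $rd_r\le km\le dr_0$ for all $r$, which implies \eqref{eq:decay}. Also $\sum_rd_r^2\le km^2\le4^kQ^3$, so Lemma \ref{lem:global} applies. If $\alpha>\sqrt k/3$, then $m\le M$ by \eqref{eq:NM}, and Lemma \ref{lem:large} applies.

\emph{Intersections.} Let $i<L_i$, and suppose first that $\alpha\le\sqrt k/3$. Repeatedly remove a clause that has a variable of degree one. The removed clauses can be satisfied afterwards, in reverse order, through these variables. In the remaining formula all degrees are at least $2$. Each intersecting pair shares at most $\alpha$ variables, so
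\[
\sum_rd_r^2\le4\sum_r\binom{d_r}2\le4\alpha i\le d^2r_0\le4^kQ^3.
\]
In particular $rd_r^2\le d^2r_0$ for all $r$. This gives \eqref{eq:decay}, and Lemma \ref{lem:global} applies.

Now let $\alpha>\sqrt k/3$. Suppose that a set of at most $N$ variables meets more than $M$ clauses. Assign each of these clauses to one variable of the set that it contains. Since $M/N\ge2$, convexity and \eqref{eq:NM} give
\[
i\ge\frac M2\Big(\frac MN-1\Big)\ge\frac{M^2}{4N}\ge\frac{4^kQ}{2^{28}\alpha k^2}\ge L_i,
\]
a contradiction. So Lemma \ref{lem:large} applies.

\emph{Variables.} No set of $\alpha+1$ variables lies in two clauses. Thus
\[
m\le\binom n{\alpha+1}\Big/\binom k{\alpha+1}\le\Big(\frac n{k-\alpha}\Big)^{\alpha+1}.
\]
As $L_m=(c/\gamma)Q^{\alpha+1}$, we have $m<L_m$ whenever
\begin{equation}\label{eq:n}
n<(k-\alpha)\,(c/\gamma)^{1/(\alpha+1)}\,Q .
\end{equation}
Here $\gamma^{1/(\alpha+1)}\le k^{3/\sqrt k}<10$. For $\alpha\le k/2$ the right side of \eqref{eq:n} is therefore at least $\sqrt c\,kQ/20\ge L_n$. For $\alpha>k/2$ we have $L_n<k$, and a formula with $n<L_n$ has no clauses.

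\emph{Degree.} Let $\Delta<L_\Delta$. If $k>\alpha2^\alpha$, then $\alpha<\log_2k\le\sqrt k/3$ and Lemma \ref{lem:local} applies. Otherwise $(\Delta+1)2^{-k}\le1/4$, and Theorem \ref{thm:lll} applies directly to the clauses.
\end{proof}

\section{Upper bounds for the thresholds}

As in \cite{S08,S10,CGH}, a hypergraph with $n$ vertices and $n2^k$ edges can be given signs that make it unsatisfiable. We apply this to the hypergraph of Lemma \ref{lem:dense}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The hypergraph has $n=kq$ vertices and $m=n2^k$ edges, where $q\le Kk^{1/\alpha}Q$. Turn every edge into a clause with independent uniform signs. The expected number of satisfying assignments is $2^n(1-2^{-k})^m\le(2/e)^n<1$, so some choice of signs is unsatisfiable. This formula has $n\le U_n$ and $m\le U_m$. Every variable has degree $k2^k$, so $\Delta\le k^22^k=U_\Delta$ and $i\le m\Delta\le U_i$.
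\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Up to absolute constants, the ratios $U_m/L_m$, $U_\Delta/L_\Delta$, $U_i/L_i$ and $U_n/L_n$ are at most
\[
\gamma k^{1+1/\alpha},\qquad k^2,\qquad\alpha\gamma^3k^{2+1/\alpha},\qquad k^{1/\alpha}.
\]
The first assertion follows because $k^{1/\alpha}<10$ whenever $\gamma=k$. For $\alpha\ge\log_2k$ we have $k^{1/\alpha}\le2$, so $\mu_n=\Theta(kQ)$.

Finally, let $\alpha/\log k\to\infty$ and $\alpha/k\to0$. Then the right side of \eqref{eq:n} is $(1-o(1))kQ$, and every formula with fewer variables is satisfiable. In the other direction, Lemma \ref{lem:dense} allows $q=(1+o(1))k^{1/\alpha}Q=(1+o(1))Q$. The unsatisfiable formula above then has $(1+o(1))kQ$ variables.
\end{proof}

\end{document}
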